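\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PAL}{\texttt{PhaseAsyncLead}\xspace}
\newcommand{\outcome}{\mathit{outcome}}
\newcommand{\ind}{\mathbf{1}}

\title{Leader Election for Rational Agents in Asynchronous Rings:\\
A Short Analysis of \texttt{PhaseAsyncLead}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider leader election on an asynchronous unidirectional ring of $n$
consecutively numbered processors, some of which collude to promote a
candidate. The protocol \PAL of Yifrach and Mansour elects a leader by applying
a fixed function $f$ to values that the processors pass around the ring. Their
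main theorem says that, for almost every $f$, no coalition of size at most
$\sqrt n/10$ can get a given processor elected with probability greater than
$1/n+n^{-\sqrt n}$.

We give a short, self-contained proof of this theorem, for the same protocol
and with the same constants. For every $n\ge100$, the fraction of exceptional
functions is at most $\exp(-n^{n/2})$. The proof examines a single schedule,
which releases the validation values one at a time. In this schedule, a count
of rounds shows that the processors stay synchronized unless the coalition
guesses a secret.
\end{abstract}

\section{Introduction}

The participants in a distributed computation often have a stake in its result.
Such \emph{rational agents} want the computation to succeed, but they will
depart from the protocol, alone or together, if this makes a result they favor
more likely. Leader election is a basic example. We would like each of $n$
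processors to win with probability $1/n$, and no small coalition to be able to
raise anyone's chances noticeably.

Suppose that each processor announces a random number and that the sum modulo
$n$ names the leader. In an asynchronous network, whoever speaks last decides
the election. On a unidirectional ring, Abraham, Dolev and Halpern \cite{ADH}
prevent this by having the processors keep each number for one round before
passing it on. Yifrach and Mansour \cite{YM} showed that $2\sqrt[3]{n}$
well-placed processors can still control that protocol, by driving parts of the
ring far ahead of others. They then designed \PAL, which has two further
ingredients. In each round, one processor sends a random \emph{validation
value} around the ring and waits for it to return. In addition, the sum is
replaced by a function $f$ that is drawn at random once and is known to all.

The main theorem of \cite{YM} is that \PAL withstands coalitions of size
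$\sqrt n/10$. Its proof \cite[Appendix E]{YM} has more than twenty lemmas. Most
of them serve to show that the validation values keep the ring synchronized,
through an analysis of two graphs on the send and receive events, one recording
temporal order and the other recording dependence of values.

\bigskip\noindent\textbf{Our Contributions:}
\begin{itemize}
\item We prove the main theorem of \cite{YM}, with its original parameters, in
five short lemmas (Theorem~\ref{thm:main}). As in that theorem, the processors
are numbered consecutively along the ring. The proof covers every $n\ge100$,
which is the whole range in which the protocol is defined. The only result it
quotes is Hoeffding's inequality.
\item The proof also applies when $f$ is drawn among the functions that take
all values equally often, so that an honest execution is exactly fair. This
extension is raised in \cite{YM} and left unverified there.
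\end{itemize}

\noindent\textbf{Our Techniques:}
The outcome does not depend on the schedule, so we may choose one. We hold back
each honest validation value until nothing else in the network can move, and we
release these values one at a time. If two processors ever both have their own
validation value as their next message, they cut the ring into two arcs, and
one of the arcs must produce a value it has not seen. The coalition must also
guess if it returns a value before that value is released. In a successful
execution where neither happens, all but $2k+1$ of the $n$ rounds of every
honest processor are accounted for by releases, where $k$ is the size of the
coalition. This argument replaces both event graphs.

\subsection{Related Work}

Leader election for rational agents was introduced in \cite{ADH}, and Afek et
al.\ \cite{AGLS} developed general building blocks for such protocols. We know
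of no analysis of \PAL other than that of its authors \cite{YM} (see also the
thesis \cite{Y}).

We keep the overall plan of \cite{YM}. The following ideas are theirs: losing
synchronization forces a guess; a long honest segment fixes the argument of $f$
early; the messages on one link of a successful execution determine all the
secrets; and Hoeffding's inequality can be combined with a union bound over the
initial parts of the strategies. They trace their use of a random function to
Alon and Naor \cite{AN}. What is new here is the synchronization argument
(Section~\ref{sec:sync}), together with a cap on the weights in
Section~\ref{sec:random} that removes one of their three classes of inputs.

The view of a processor as a monotone map on message sequences is due to Kahn
\cite{K}, and exposing a random value only when it is needed is the standard
principle of deferred decisions. The extension to exactly fair functions uses
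an observation of Panconesi and Srinivasan \cite{PS}.

\section{Model}

We use the model of \cite{YM}. The processors are $[n]=\{1,\dots,n\}$.
Processor $h$ sends to $h+1$ (modulo $n$) over a reliable FIFO link with
arbitrary finite delays. A \textbf{strategy} determines what a processor sends
and outputs from its id, its private random string and the sequence of messages
it has received. There are no clocks, and computation is unbounded. We write
$\outcome=j$ if all processors terminate with the output $j\in[n]$. If there is
no such $j$, the election fails.

In a \textbf{deviation} of a coalition $C\subset[n]$, the members of $C$, called
\textbf{adversaries}, run arbitrary strategies. The other processors are
\textbf{honest} and follow the protocol.

\begin{definition}
A protocol is \textbf{$\epsilon$-$k$-unbiased} if
$\Pr(\outcome=j)\le\frac1n+\epsilon$ for every $j\in[n]$ and every deviation of
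a coalition of size at most $k$.
\end{definition}

Only an upper bound is required because a rational agent is assumed to gain
nothing from a failed election.

\section{The Protocol \texttt{PhaseAsyncLead}}

Let $m=2n^2$ and $l=\lceil10\sqrt n\rceil$. The protocol needs $l\le n$, that
is, $n\ge100$. It is specified by a function
\[
f\colon Z\to[n],\qquad Z=[n]^n\times[m]^{n-l}.
\]
Processor $1$ is called the \emph{origin}.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{\PAL, code for processor $h$.}

\smallskip
Draw a \emph{data value} $d_h\in[n]$ and a \emph{validation value} $v_h\in[m]$,
uniformly and independently. Set $x_0=d_h$. In round $r=1,\dots,n$:
\begin{enumerate}
\item The origin sends $x_{r-1}$ and then receives $x_r\in[n]$.\\
Any other processor receives $x_r\in[n]$ and then sends $x_{r-1}$.
\item If $r\ne h$, receive $y_r\in[m]$ and then send $y_r$.\\
If $r=h$, send $v_h$ and then receive $y_h\in[m]$.
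\end{enumerate}
After round $n$, abort unless $x_n=d_h$ and $y_h=v_h$. If both hold, put
$\hat d_{h-r}=x_r$ for $r\in[n]$, with indices modulo $n$, and output
$f(\hat d_1,\dots,\hat d_n,y_1,\dots,y_{n-l})$.
\end{minipage}}
\end{center}

As in the analysis of \cite{YM}, an honest processor accepts only messages in
the indicated ranges, and any other message makes it abort.\footnote{The two
listings in \cite{YM} differ in details that do not affect the proof. In their
Section 6, the origin also sends $x_n$ after its last round. No honest
processor reads this message, and unless the origin aborts it repeats the
origin's first message, so an adversary can supply it for itself. In their
appendix, a processor aborts as soon as a check fails, which gives the same
outcomes. There the origin also sends $v_1$ before receiving $x_1$, and our
proof applies to that order word for word.}
We call $y_h$, the $2h$-th message on the link into $h$, the \textbf{reply} to
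$h$.

The following is \cite[Theorem 6.1]{YM}, with an explicit bound on the
probability.

\begin{theorem}\label{thm:main}
Let $n\ge100$ and let $f\colon Z\to[n]$ be uniformly random. With probability
at least $1-\exp(-n^{n/2})$, \PAL is $\epsilon$-$k$-unbiased for all
$\epsilon\ge n^{-\sqrt n}$ and $k\le\sqrt n/10$.
\end{theorem}

The coalition and its deviation may depend on $f$.

\subsection{Proof outline}

We first show that, unless the coalition guesses, the honest processors pass
round $n-l$ within $O(k)$ rounds of each other. By that time, a processor at
the start of a long honest segment can only abort or evaluate $f$ at one
particular point of $Z$. Each adversary has then seen one of about
$(nm)^{n-l}$ message sequences, while successful executions spread that point
over about $n^l(nm)^{n-l}$ values. The spare factor $n^l$ pays for a union
bound over everything the coalition could have done so far.

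\section{\texttt{PhaseAsyncLead} is Unbiased}

\subsection{Preliminaries and notation}

Since an adversary may behave honestly, it suffices to treat
$\epsilon=n^{-\sqrt n}$ and coalitions of size exactly
$k=\lfloor\sqrt n/10\rfloor\ge1$. By averaging over the adversaries' random
strings, we may assume that they are deterministic. The remaining randomness is
the \textbf{input} $\omega=(d_h,v_h)_{h\notin C}$, which is uniform over
$(nm)^{n-k}$ values.

Given the input, each processor acts as a map from the sequence it receives to
the sequence it sends. This map is \emph{monotone}: extending the first
sequence can only extend the second. We ignore the adversaries' outputs, and we
merge each maximal block of consecutive adversaries into one adversary by
composing their maps. We may assume that every adversary sends a
\textbf{well-formed} sequence, meaning at most $2n$ messages that lie
alternately in $[n]$ and $[m]$. Indeed, an honest processor reads no further
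messages, and it aborts on a message out of range.

\begin{definition}
The \textbf{canonical execution} on an input is the following.
\begin{itemize}
\item Every honest processor performs step 1 in the origin's order, sending
before it receives.
\item An honest processor $h$ is \textbf{held} when it reaches the instruction
to send $v_h$. Processors that are not held take steps, the smallest id first,
until none of them can. Such a moment is a \textbf{pause}.
\item At a pause, the held processor $h$ with the smallest id is
\textbf{released} and sends $v_h$. The period from then until the next pause is
the \textbf{stage} of $h$. If nobody is held at a pause, the execution ends.
\end{itemize}
\end{definition}

Let $S$ be the set of \textbf{successful} inputs, those on which every honest
processor completes the canonical execution without aborting. For a fixed
deviation, neither the messages nor $S$ depend on $f$.

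\begin{lemma}\label{lem:canonical}
If an execution of the protocol on $\omega$ has outcome $j$, then $\omega\in S$
and every honest processor outputs $j$ in the canonical execution.
\end{lemma}

\begin{proof}
Let $\sigma_p$ be the map of processor $p$ in the canonical execution, and let
$L_p$ be the whole sequence it sends there. Nobody is held at the end, so
$L_p=\sigma_p(L_q)$, where $q$ precedes $p$. In the given execution, a
processor $p$ that has received $s$ has sent a prefix of $\sigma_p(s)$, because
the origin's order only sends the same messages earlier. By monotonicity and
induction on time, what $p$ has sent is always a prefix of $L_p$. Thus each
honest processor receives the same $2n$ messages in both executions.
\end{proof}

From now on all executions are canonical. The \textbf{history} at a pause
consists of all the data values and the validation values released so far. It
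determines the execution up to that pause, since $v_h$ is not used before $h$
is released. Hence, given a history, the unreleased validation values are
independent and uniform.

\subsection{Synchronization}\label{sec:sync}

\begin{definition}
An honest processor $h$ is \textbf{due} if it has sent exactly $2h-1$ messages,
so that its next message is $v_h$. A pause is \textbf{risky} if two processors
are due, or if the reply to a due processor has already been sent.
\end{definition}

A held processor is due. A due processor need not be held, as it may still be
waiting for $x_h$.

\begin{lemma}\label{lem:guess}
Given the history at a risky pause, the probability of $S$ is at most $2/m$.
\end{lemma}

\begin{proof}
If the reply to a due processor $h$ has been sent, it equals the unreleased
value $v_h$ with probability $1/m$.

Suppose that $g\ne h$ are both due, and fix the whole input except for $v_g$
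and $v_h$. Let $\alpha$ be the sequence that $g$ has sent so far. Let $\Phi$ be
the composition of the maps of the processors strictly between $g$ and $h$, in
the direction of the ring. Neither $\alpha$ nor $\Phi$ depends on $v_g$ or
$v_h$. Until $g$ reads its reply, it has sent a prefix of $(\alpha,v_g)$. So if
$h$ reads its reply before $g$ does, the reply to $h$ is entry $2h$ of
$\Phi(\alpha,v_g)$. This entry exists and equals $v_h$ with probability at most
$1/m$. The case in which $g$ reads its reply first is symmetric.
\end{proof}

\begin{lemma}\label{lem:sync}
Suppose that $\omega\in S$ has no risky pause, and let $1\le t\le n-2k-1$. Then
at some pause every honest processor has completed at least $t$ and at most
$t+2k+1$ rounds.
\end{lemma}

\begin{proof}
There are at least $n-2k-1$ indices $g\in[n-1]$ for which $g$ and $g+1$ are
both honest. We claim that every honest processor completes a round during the
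stage of each such $g$. The lemma follows by taking the pause that ends the
$t$-th of these stages: each honest processor has completed at least $t$ of its
$n$ rounds, and it has at least $n-2k-1-t$ still to complete.

We prove the claim first for $g$ itself. Processor $g+1$ cannot be held or
released until it reads message $2g+1$ of $g$, which $g$ sends only after
completing round $g$. So $g+1$ is still unreleased at the pause that ends the
stage of $g$. By then it has read the first $2g$ messages of $g$, and so it has
sent $2g+1$ messages and is due. Since $\omega\in S$, the execution continues,
so some processor is held. That processor is due and the pause is not risky, so
it is $g+1$. Hence $g$ has completed round $g$ during its stage.

In particular, $g$ has read its reply. The reply was sent during the stage,
because the preceding pause was not risky. A stage starts from a pause, so a
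processor other than $g$ can send during it only if its predecessor does. Going
backwards around the ring from the predecessor of $g$, we see that every
processor sends during the stage. An honest $h\ne g$ therefore began the stage
waiting for a message of some round $r$. Its next message is not $v_h$, since
only $g$ is released, so it is either $y_r$ or the first message of round
$r+1$. In both cases $h$ completes round $r$.
\end{proof}

Put $T=n-l+1$ and $R=T+2k+2$. Since $l\ge100k$, we have $1\le T\le n-2k-1$.

\begin{definition}
A \textbf{checkpoint} is a pause, with no risky pause before it, at which every
honest processor has completed at least $T$ and fewer than $R$ rounds. Let $G$
be the set of inputs, successful or not, that have a checkpoint.
\end{definition}

\begin{corollary}\label{cor:outside}
$\Pr(S\setminus G)\le\frac1n\bigl(1-\Pr(G)\bigr)$.
\end{corollary}

\begin{proof}
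Partition the inputs that have a risky pause according to the history at the
first one. This history decides whether there is a checkpoint, so each class is
contained in $G$ or disjoint from it. By Lemma~\ref{lem:sync}, the classes
disjoint from $G$ cover $S\setminus G$. By Lemma~\ref{lem:guess}, at most a
fraction $2/m\le1/n$ of each class is in $S$.
\end{proof}

\subsection{The random function}\label{sec:random}

The honest processors form at most $k$ segments of the ring, so some segment
has length at least $\lceil n/k\rceil-1\ge l-1$. Fix $p$, depending only on
$C$, such that $p,p+1,\dots,p+l-2$ (modulo $n$) are honest. Below, $x_r$ and
$y_r$ denote the messages received by $p$. Each honest processor delays data by
one round, so $x_{n-i}$ reaches $p+i$ in round $n$ and is checked there. On a
successful input, therefore,
\begin{equation}\label{eq:tail}
x_{n-i}=d_{p+i}\qquad(0\le i\le l-2).
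\end{equation}

For $\omega\in G$, let $\zeta(\omega)\in Z$ be the argument of $f$ that $p$
would form from the messages of its first $T$ rounds and the values
$x_{T+1},\dots,x_n$ prescribed by \eqref{eq:tail}. The history at a checkpoint
determines $\zeta(\omega)$, and on $S\cap G$ the output of $p$ is
$f(\zeta(\omega))$. Define the \textbf{weights} of the deviation by
\[
w_z=\min\bigl\{\delta,\ \Pr(\omega\in G,\ \zeta(\omega)=z)\bigr\}
\quad(z\in Z),
\qquad\text{where }\delta=\frac{m^l}{(nm)^{n-k}}.
\]
Then $\sum_z w_z\le\Pr(G)$ and $\sum_z w_z^2\le\delta$.

\begin{lemma}\label{lem:weights}
For every $f$, every deviation and every $j\in[n]$,
\[
\Pr(\outcome=j)\le\frac1n+\sum_{z\in Z}w_z\Bigl(\ind[f(z)=j]-\frac1n\Bigr).
\]
\end{lemma}

\begin{proof}
A successful input is determined by the $2n$ messages that $p$ receives. To see
this, go once around the ring from $p$. The sequence received by an honest $h$
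contains $d_h$ and $v_h$ in known positions, and so determines the sequence
that $h$ sends. The sequence received by an adversary also determines the
sequence it sends.

On $S\cap G$, the messages that $p$ receives are the entries of $\zeta(\omega)$
together with $y_{n-l+1},\dots,y_n$. Hence at most $m^l$ inputs in $S\cap G$
have $\zeta(\omega)=z$. Their total probability is at most $\delta$, and
therefore at most $w_z$. By Lemma~\ref{lem:canonical},
\[
\Pr(\outcome=j)\le\Pr(S\setminus G)+\sum_z w_z\ind[f(z)=j].
\]
By Corollary~\ref{cor:outside}, the first term is at most
$\frac1n(1-\sum_z w_z)$.
\end{proof}

Let $W$ be the set of the vectors $(w_z)_{z\in Z}$ that arise from all
deviations of all coalitions of size $k$. It does not depend on $f$.

\begin{lemma}\label{lem:count}
$|W|\le n^{9kn(nm)^R}$.
\end{lemma}

\begin{proof}
Up to a checkpoint, each honest processor sends at most $2R$ messages, so each
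adversary receives at most $2R$. Consider two deviations of $C$ whose maps
agree on all well-formed sequences of length at most $2R$. On every input,
their executions coincide up to any checkpoint of either one. So they have the
same $G$, the same $\zeta$ and the same weights.

There are at most $2(nm)^R$ well-formed sequences of length at most $2R$, and
at most $2(nm)^n\le n^{4n}$ well-formed sequences in all. There are at most
$n^k$ coalitions, each with at most $k$ maps. Thus
$|W|\le n^k\,(n^{4n})^{2k(nm)^R}\le n^{9kn(nm)^R}$.
\end{proof}

We use Hoeffding's inequality \cite[Theorem 2]{H}: if $X$ is a sum of
independent random variables $X_z\in[0,w_z]$ and $\sum_z w_z^2\le\delta$, then
$\Pr(X-\mathbb{E}X\ge\epsilon)\le\exp(-2\epsilon^2/\delta)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Q=\epsilon^2/\delta$. For fixed $w\in W$ and $j\in[n]$, apply Hoeffding's
inequality to $X_z=w_z\ind[f(z)=j]$. It shows that the sum in
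Lemma~\ref{lem:weights} exceeds $\epsilon$ with probability at most $e^{-2Q}$
over $f$. So the protocol is $\epsilon$-$k$-unbiased except with probability at
most $n|W|e^{-2Q}$.

We have $n-l-k=R-3k-3$ and $(nm)^{3k+3}\le(n^4)^{6k}\le n^{3\sqrt n}$. Hence
\[
Q=n^{l-2\sqrt n}(nm)^{n-l-k}\ \ge\ n^{l-5\sqrt n}(nm)^R\ \ge\ n^2(nm)^R .
\]
By Lemma~\ref{lem:count}, and since $10k\le\sqrt n$ and $\ln n\le\sqrt n$,
\[
\ln(n|W|)\le10kn(nm)^R\ln n\le n^2(nm)^R\le Q .
\]
The exceptional probability is therefore at most $e^{-Q}$. Finally,
$l+R\ge n$ gives $Q\ge n^{l-5\sqrt n}\,n^R\ge n^{n-5\sqrt n}\ge n^{n/2}$.
\end{proof}

\noindent\textbf{Remark.}
Call $f$ \emph{balanced} if it takes each value exactly $|Z|/n$ times. When all
processors are honest, the argument of $f$ is uniform on $Z$, so a balanced $f$
elects each processor with probability exactly $1/n$. Theorem~\ref{thm:main}
also holds for a uniformly random balanced $f$. The distribution of $f$ entered
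only through Hoeffding's inequality, whose proof needs independence only for
the bound
\[
\mathbb{E}\prod_z e^{\lambda w_zB_z}\le\prod_z\mathbb{E}\,e^{\lambda w_zB_z}
\qquad(\lambda>0),
\]
where $B_z=\ind[f(z)=j]$. For balanced $f$, the set $f^{-1}(j)$ is a uniformly
random subset of $Z$ of size $|Z|/n$. So $\mathbb{E}B_z=1/n$, and
$\mathbb{E}\prod_{z\in J}B_z\le n^{-|J|}$ for every $J\subseteq Z$. As in
\cite{PS}, this suffices: write
$e^{\lambda w_zB_z}=1+(e^{\lambda w_z}-1)B_z$, expand both products, and
compare them term by term.

\end{document}
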